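# Range Move Algorithms with Polylogarithmic Work: A Constant Factor for All Concave Priors with Convex Data Terms

Claude

*Autonomous unpublished manuscript*

**Abstract** Published graph cut algorithms with approximation guarantees for non-convex priors spend work at least linear in the number $k$ of labels. We show that this is unnecessary when the data terms are convex, as they often are in image restoration. For every nondecreasing concave prior and every weighted graph, a hierarchical range swap algorithm returns a labeling of expected energy at most 40 times the optimum. All its cuts together are as large as $O(\Lambda\log^2 k)$ copies of the input graph, where $\Lambda$ is logarithmic in the graph size, in $k$ and in the integer costs. The best published factor that we know for this class is $O(\log k)$, with work at least linear in $k$. For the truncated linear prior with convex data terms, a pruned range expansion algorithm attains expected factor $2+\sqrt2+\varepsilon$ with polylogarithmic work. For concave priors with data terms that are only unimodal, we obtain expected factor $O(1/\gamma)$ with work $k^\gamma\Lambda^{O(1)}$, for any $\gamma\in(0,1]$.

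**Keywords** Markov random field · Energy minimization · Range moves · Concave priors · Approximation algorithms

## 1 Introduction

Restoration, segmentation and matching are commonly posed as energy minimization in a Markov random field (MRF). Priors that preserve discontinuities make this problem NP-hard. An optimizer is therefore judged both by its approximation factor and by its running time.

Graph cut methods have good factors. The $\alpha$-expansion algorithm has factor 2 for the Potts prior (Boykov et al. 2001). Range expansion has factor $2+\sqrt2$ for the truncated linear prior (Kumar et al. 2011), which matches linear programming (Chekuri et al. 2004). Hierarchical moves have factor $O(\log k)$ for any metric on $k$ labels (Kumar and Koller 2009).

Liu et al. (2017) identified two obstacles to the use of range moves: they cover few priors, and they are slow. They extended the moves to general priors and selected the moves by set cover. Two problems remain. First, their algorithms have no approximation factor for general priors. Second, a cover must contain every label, so one cycle of expansions still builds graphs as large as $k$ copies of the image. This suggests the following question: can one handle a general prior, with a guarantee, while offering a typical vertex only a tiny fraction of the labels?

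Some assumption on the data terms is needed, since an arbitrary table of $k$ costs has to be read in full. We assume that they are convex or unimodal. We measure *work* as the total size of all $st$-mincut instances divided by the size of the input graph. Our contributions are as follows.

- For convex data terms and every nondecreasing concave prior, we obtain expected factor 40 with polylogarithmic work (Theorem 1).
- For unimodal data terms, which include truncated and other robust losses, we obtain a constant expected factor with work $k^\gamma$ times logarithmic factors, for any fixed $\gamma>0$. For concave priors such as $x^q$ with fixed $q<1$, polylogarithmic work suffices (Theorem 2).
- For convex data terms and the truncated linear prior, we retain the factor of range expansion, in expectation and up to $\varepsilon$, with polylogarithmic work (Theorem 3). This uses a graph with $O(1/\varepsilon)$ layers for a range of any length.

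Sec. 2 gives the background. Secs. 3 and 4 present the swap and expansion algorithms, and Sec. 5 the graph construction. Sec. 6 gives examples and Sec. 7 concludes. The proofs are in the appendices.

## 2 Background and related work

### 2.1 Preliminaries of MRFs

Let $(\mathcal P,\mathcal E)$ be any undirected graph, and let $\mathcal L=\{0,\dots,k-1\}$ with $k\ge2$. We minimize

$$E(f)=\sum_{p\in\mathcal P}\theta_p(f_p)+\sum_{(p,q)\in\mathcal E}w_{pq}\,g(|f_p-f_q|).\tag{1}$$

The two sums are denoted $E_{\rm data}(f)$ and $E_{\rm pair}(f)$, and the minimum energy is OPT. All values of $\theta_p,w,g$ are integers in $[0,U]$. Rational inputs are scaled first.

For a vector $v$, write $v(S)=\sum_{p\in S}v_p$. Let $\delta(S)$ be the total weight of the edges leaving $S$, and put

$$\operatorname{vol}(S)=\sum_{p\in S}(1+\deg p),\qquad N=\operatorname{vol}(\mathcal P),\qquad \Lambda=\log(2NkU).$$

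The work of an algorithm is the total number of nodes and arcs in its cut instances, divided by $N$.

A data term is *unimodal* if it is nonincreasing up to a given label $\mu_p$ and nondecreasing from there on. Convex terms are unimodal, and for them $\mu_p$ is found by binary search. For an interval $J$ that meets $\mathcal L$, put

$$\theta_p[J]=\min_{a\in J\cap\mathcal L}\theta_p(a).$$

This takes one evaluation. We write $\theta(a)$ and $\theta[J]$ for the corresponding vectors indexed by $p$.

**Definition 1** *A prior $g$ is admissible if $g(0)=0<g(1)$, $g$ is nondecreasing, and $s(x)=g(x)/x$ is nonincreasing.*

Every nonzero nondecreasing concave prior with $g(0)=0$ is admissible. We set $g(x)=g(k-1)$ for $x\ge k$, which preserves admissibility.

### 2.2 Graph cut based optimization

**Exact methods** We use two results on the linear prior $g(x)=x$ with $m$ labels.

- With arbitrary data terms, one cut of size $O(mN)$ finds an optimum (Ishikawa 2003).
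- With convex data terms, $O(\log m)$ rounds of cuts on disjoint subgraphs find an optimum (Hochbaum 2001; Darbon and Sigelle 2006).

For concave priors, a factor arbitrarily close to 1 is impossible unless P = NP. Indeed, the three-label Potts model with convex data terms contains three-terminal multiway cut, which is MAX SNP-hard (Dahlhaus et al. 1994).

**Moves with guarantees** Gupta and Tardos (2000) used randomly placed label intervals for truncated linear priors, and Kumar et al. (2011) sharpened their factor. The hierarchical method of Kumar and Koller (2009) runs from the leaves of a label tree to its root, and labels the whole image at every node. Veksler (2015) obtains factor $O(\log k)$ for the Potts prior with $k-1$ cuts, and suggests that fewer may not allow a guarantee. These methods accept arbitrary data terms, and their work is at least linear in $k$.

**Methods with few cuts** LogCut (Lempitsky et al. 2007) is closest to our aim. It decides the label bits in turn, but comes without an approximation factor. Gridchyn and Kolmogorov (2013) find part of an optimal Potts labeling with $O(\log k)$ cuts. Branch-and-mincut (Lempitsky et al. 2008) bounds a family of cut problems by minimizing each cost over the family. We use such bounds in Sec. 4, together with a volume penalty of the kind used in local flow algorithms (Orecchia and Zhu 2014).

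### 2.3 Two further tools

Theorem 2 uses the following results.

*Correlated rounding* (Kleinberg and Tardos 2002). Given distributions $\nu_p$ on a finite set, there are jointly distributed $c_p\sim\nu_p$ with $\Pr[c_p\ne c_q]\le\|\nu_p-\nu_q\|_1$ for all $p,q$.

*Multiplicative weights* (Arora et al. 2012). Start with $n$ equal weights and let $0<\beta\le1/2$. In each round play the normalized weights, receive gains in $\{0,1\}^n$, and multiply each weight with gain 1 by $1+\beta$. After at least $\beta^{-2}\ln n$ rounds, the average gain is at least that of any fixed distribution minus $2\beta$.

## 3 Hierarchical range swap algorithm

In the hierarchical range swap algorithm (HRSA), every vertex holds an interval of labels, which shrinks until one label remains. As in a range swap, a move involves only the vertices that hold a given interval. Each vertex therefore takes part in one move per level.

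### 3.1 Choosing the ranges

Let $K$ be the least power of two with $K\ge2k$. Put $a_1=1$, and apply the following two rules alternately until the value $K$ is reached:

- $b_j$ is the largest power of two in $[a_j,K]$ with $s(b_j)\ge s(a_j)/2$;
- $a_{j+1}$ is the largest power of two in $[b_j,K]$ with $g(a_{j+1})\le2g(b_j)$.

Each step at least doubles the value, because $g(x)\le g(2x)\le2g(x)$. The prior is nearly linear on $[a_j,b_j]$ and nearly constant on $[b_j,a_{j+1}]$. Sequences of this kind are classical in interpolation theory (Brudnyi and Krugljak 1991).

Write the sequence as $1=L_0<\dots<L_n=K$. Level $i$ is *linear* if $(L_{i-1},L_i)=(a_j,b_j)$ for some $j$, and *flat* otherwise.

Draw $\xi$ uniformly from $\{0,\dots,K/2-1\}$. A *window* of length $L_i$ is a maximal integer interval on which $\lfloor(a+\xi)/L_i\rfloor$ is constant. We keep only the windows that meet $\mathcal L$. One window of length $K$ contains all labels.

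### 3.2 The hierarchical swap move

Let $W$ be a window of length $L_i$, held by the vertex set $\mathcal P_W$. Number its subwindows of length $L_{i-1}$ consecutively. The move assigns a subwindow $c_p$ to each $p\in\mathcal P_W$, with objective

$$F_W(c)=\sum_{p\in\mathcal P_W}d_p(c_p)+Q_W(c),\qquad d_p(C)=\theta_p[C]-\theta_p[W].\tag{2}$$

The pairwise part is summed over the edges inside $\mathcal P_W$:

$$Q_W(c)=\begin{cases}2g(L_{i-1})\sum w_{pq}|c_p-c_q|&\text{on a linear level},\\ g(L_i)\sum w_{pq}\,[c_p\ne c_q]&\text{on a flat level}.\end{cases}$$

If $\theta_p$ is convex, so is $d_p$ (Appendix A.2). Linear levels are then solved exactly by Hochbaum's method. Flat levels use a special case of the algorithm of Sec. 4.

**Proposition 1** *For the Potts prior with unimodal data terms, a deterministic algorithm of work $O(\Lambda\log^2k)$ finds $f$ such that*

$$E(f)\le\tfrac{10}{9}\big(E_{\rm data}(f^*)+2E_{\rm pair}(f^*)\big)$$

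*for every labeling $f^*$ (Proof in Appendix D).*

**Algorithm 1** (HRSA)

1. Draw $\xi$ and give every vertex the window of length $K$.
2. For $i=n,\dots,1$, and for each window $W$ of length $L_i$ with $\mathcal P_W\ne\emptyset$, solve (2) as above. Give each $p\in\mathcal P_W$ its subwindow $c_p$.
3. Return the labels in the final windows.

### 3.3 Theoretical analysis

Fix any labeling $f^*$. In each move, let $c_p^*$ be the subwindow of $W$ nearest to $f_p^*$. Put $\omega_W=1$ on linear levels and $\omega_W=2$ on flat levels. Sums over $W$ run over all executed moves.

**Lemma 1** *Let $g$ be admissible. Whatever assignments $c$ the moves choose, the output $f$ satisfies $E_{\rm pair}(f)\le\sum_WQ_W(c)$, and*

$$\mathbb E\sum_W\omega_WQ_W(c^*)\le36\,E_{\rm pair}(f^*)$$

*(Proof in Appendix A.1).*

An early move may exclude $f_p^*$ for good. One might expect the resulting data cost to be charged again on every later level. Convexity prevents this.

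**Lemma 2** *If $\theta_p$ is convex, then along any nested sequence of windows held by $p$,*

$$\sum_{W:\,p\in\mathcal P_W}d_p(c_p^*)\le2\big(\theta_p(f_p^*)-\theta_p(\mu_p)\big)$$

*(Proof in Appendix A.2).*

**Theorem 1** *For every admissible prior and convex data terms, HRSA has work $O(\Lambda\log^2k)$. Its output satisfies*

$$\mathbb E\,E(f)\le3E_{\rm data}(f^*)+40E_{\rm pair}(f^*)$$

*for every labeling $f^*$ (Proof in Appendix A.3).*

### 3.4 Unimodal data terms

Lemma 2 fails for a data term with a plateau, since its initial rise can be charged on every level. We repair this by paying for part of the data term in advance, in the manner of the local ratio technique (Bar-Yehuda and Even 1985).

**Lemma 3** *Let $F(c)=\sum_pd_p(c_p)+Q(c)$ have nonnegative unimodal data terms and a linear or Potts pairwise part. Suppose that a solver has factor 3 for all such data terms, and that it returns value $V$ on $F$. Then $O(\log 2N)$ further calls find $\tau\ge0$ with $\sum_p\tau_p=V$ such that, for every assignment $c$,*

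$$V\le108\Big(\sum_p\min\{d_p(c_p),\tau_p\}+Q(c)\Big)$$

*(Proof in Appendix B.1).*

Let $m\ge2$ be a power of two. We make two changes to HRSA.

First, each linear level is split into $\lceil\log(b_j/a_j)/\log m\rceil$ linear levels with at most $m$ subwindows per window. These are solved exactly by Ishikawa's method.

Second, each vertex has a *credit* $y_p$, initially $\theta_p(\mu_p)$. The move uses $d_p(C)=(\theta_p[C]-y_p)_+$. After finding its solution $c$, we compute $\tau$ by Lemma 3 and add $d_p(c_p)+\tau_p$ to $y_p$.

The resulting factor depends on the longest nearly linear stretch of the prior,

$$\rho(g)=\max\{b/a:\ 1\le a\le b\le K,\ s(b)\ge s(a)/2\}<4k.$$

**Theorem 2** *For every admissible prior and unimodal data terms, the modified HRSA has expected factor $O(1+\log\rho(g)/\log m)$ and work $O(\Lambda^2\log^2k+m\Lambda\log k)$ (Proof in Appendix B.2).*

Taking $m\approx k^\gamma$ gives factor $O(1/\gamma)$. If $\rho(g)$ is bounded, $m=2$ already gives a constant factor.

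## 4 Pruned range expansion algorithm

In this section $g(x)=\min\{x,T\}$ for an integer $1\le T\le k$, the data terms are unimodal, and $0<\varepsilon\le1/3$. The pruned range expansion algorithm (PREA) offers each range only to a selected set of vertices.

### 4.1 Range expansion with prizes

Partition $\mathcal L$ into intervals, again called windows, of at most $L$ labels. Put

$$B=T+(\tfrac12+\varepsilon)(L-1).$$

For a set $S$ with labels $h$, define

$$I(S,h)=\sum_{p\in S}\theta_p(h_p)+\sum_{(p,q)\in\mathcal E:\ p,q\in S}w_{pq}|h_p-h_q|.$$

A *cycle* starts from a labeling $f$ with $E=E(f)>0$. It divides this energy among the vertices,

$$u_p=\theta_p(f_p)+\tfrac12\sum_qw_{pq}\,g(|f_p-f_q|),$$

and gives $p$ the *prize* $\pi_p=(1-\varepsilon)u_p$. To *accept* $(S,h)$ is to overwrite the labels on $S$ by $h$ and set the prizes on $S$ to zero.

For a window $W=\{a,\dots,a+\ell\}$, define

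$$C^-(S)=T\delta(S)+\min_{h\in W^S}\Big[I(S,h)+\sum_{p\in S,\,q\notin S}w_{pq}(h_p-a)\Big].$$

Define $C^+$ in the same way, with $a+\ell-h_p$ in place of $h_p-a$. For any vertex set $R$, Sec. 5 constructs submodular functions $H^\pm$ on the subsets of $R$ such that

$$C^\pm(S)\le H^\pm(S)\le C^\pm(S)+\varepsilon\ell\,\delta(S).\tag{3}$$

To *expand $W$ on $R$*, find $S\subseteq R$ maximizing $\pi(S)-H^-(S)$, and accept it with labels attaining $C^-(S)$. Then do the same with $H^+$ and $C^+$.

### 4.2 Iterative optimization

Arrange the windows in order as the leaves of a balanced binary tree. Let $D=O(\log k)$, $D\ge1$, bound its depth. Each node is an interval $J$ of labels. Put $\eta=\varepsilon E/(DN)$.

**Algorithm 2** (one cycle of PREA) Call Visit$(\mathcal L,\mathcal P,0)$, where Visit$(J,R,i)$ is the following procedure.

1. If $R=\emptyset$, return. If $J$ is a leaf, expand $J$ on $R$ and return.
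2. *Probe.* Let $a=\min J$. Accept, with the constant label $a$, a set $S\subseteq R$ maximizing
$$\pi(S)-\theta(a)(S)-B\delta(S)-i\eta\operatorname{vol}(S).$$
3. *Prune.* For each child $J'$ in turn, find $R'\subseteq R$ maximizing
$$\pi(R')-\theta[J'](R')-B\delta(R')-(i+1)\eta\operatorname{vol}(R'),$$
and call Visit$(J',R',i+1)$.

The prizes are shared by all calls. Each maximization in steps 2 and 3 is a cut of size $O(\operatorname{vol}R)$.

For a labeling $f^*$, let $S_W^*=\{p:f_p^*\in W\}$ and

$$\Gamma(f^*)=\sum_W\big(I(S_W^*,f^*)+B\delta(S_W^*)\big).$$

The next two lemmas say that pruning loses little and that it leaves small sets.

**Lemma 4** *The result $f'$ of a cycle satisfies $E(f')\le E$ and, for every $f^*$,*

$$E(f')\le(1-\varepsilon)E+\frac{\varepsilon}{1-\varepsilon}\big(\Gamma(f^*)+\varepsilon E\big)$$

*(Proof in Appendix C.2).*

**Lemma 5** *At each depth of the tree, the sets $R$ have total volume at most $2DN/\varepsilon$ (Proof in Appendix C.3).*

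PREA takes $L=\lceil\sqrt2\,T\rceil$, shifts the windows once by a uniform offset modulo $L$, and repeats Algorithm 2.

**Theorem 3** *For the truncated linear prior, PREA attains expected factor $2+\sqrt2+\varepsilon$. With $\Lambda'=\Lambda+\log(1/\varepsilon)$, its work is*

- $O(\varepsilon^{-2}\Lambda'\log k\,(\log k+1/\varepsilon))$ *for convex data terms;*
- $O(\varepsilon^{-2}\Lambda'\log k\,(\log k+T))$ *for unimodal data terms*

*(Proof in Appendix D).*

## 5 Graph construction

We construct $H^-$. Reversing the labels gives $H^+$. For $1\le t\le\ell$, let $\sigma_t=\theta(a+t)-\theta(a+t-1)$. Writing $h$ through its level sets gives

$$C^-(S)=T\delta(S)+\theta(a)(S)+\min_{S\supseteq X_1\supseteq\dots\supseteq X_\ell}\ \sum_t\big(\sigma_t(X_t)+\delta(X_t)\big).\tag{4}$$

### 5.1 General data terms

We take $H^-=C^-$. The graph has one copy of $R$ for $S$ and one for each $X_t$, and infinite arcs enforce the inclusions. Its size is $O((\ell+1)\operatorname{vol}R)$. Taking unions and intersections of minimizing chains shows that $C^-$ is submodular.

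### 5.2 Convex data terms

Assume $\ell\ge1$, since otherwise Sec. 5.1 suffices. Now $\sigma_t$ is nondecreasing in $t$. The minimal minimizers in

$$G_t(S)=\min_{X\subseteq S}\big(\sigma_t(X)+\delta(X)\big)$$

are therefore nested (Gallo et al. 1989), and the minimum in (4) equals $\sum_tG_t(S)$.

We would like to keep only a few of these layers, but $G_t(S)$ may vary arbitrarily with $t$. We first subtract a sum of unary terms. Solve (4) for $S=R$ by Hochbaum's method, obtaining labels $a+v_p$, and put $v_p=0$ outside $R$. Each set $Y_t=\{p:v_p\ge t\}$ attains $G_t(R)$. Define

$$A_t(S)=\sum_{p\in S\cap Y_t}\Big(\sigma_t(p)+\sum_{q\notin Y_t}w_{pq}\Big),\qquad e_t(S)=G_t(S)-A_t(S).$$

**Lemma 6** *For convex data terms and every $S\subseteq R$,*

$$\sum_{t=1}^{\ell-1}|e_{t+1}(S)-e_t(S)|\le5\delta(S)$$

*(Proof in Appendix E).*

Let $r=1+\lfloor\varepsilon\ell/10\rfloor$. Split $\{1,\dots,\ell\}$ into $O(1/\varepsilon)$ consecutive blocks of sizes $r_i\le r$, and pick $t_i$ in block $i$. Set

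$$H^-(S)=\big(T+5(r-1)\big)\delta(S)+\theta(a)(S)+\sum_tA_t(S)+\sum_ir_i\,e_{t_i}(S).$$

By Lemma 6, the last sum is within $5(r-1)\delta(S)$ of $\sum_te_t(S)$. This proves (3).

The function $H^-$ consists of unary terms, a cut function and $\sum_ir_iG_{t_i}$. It is therefore submodular, and its graph has $O(1/\varepsilon)$ copies of $R$. The unary terms need no summation over $t$, because

$$\theta(a)(S)+\sum_tA_t(S)=\sum_{p\in S}\Big(\theta_p(a+v_p)+\sum_qw_{pq}(v_p-v_q)_+\Big).$$

Once $S$ is chosen, a second use of Hochbaum's method finds its labels. An expansion thus uses cuts of total size $O((1/\varepsilon+\log k)\operatorname{vol}R)$.

## 6 Examples

The table gives expected factors for fixed $\varepsilon$. Every entry in the last column has polylogarithmic work. The published bounds allow arbitrary data terms and have work at least linear in $k$.

| Prior | Data terms | Published factor | This paper |
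|---|---|---|---|
| Nondecreasing concave | convex | $O(\log k)$ | $40$ |
| $x^q$ (fixed $0<q<1$), $\log(1+x)$ | unimodal | $O(\log k)$ as general metrics | $O(1)$ |
| $\min\{x,T\}$ | convex | $2+\sqrt2$ | $2+\sqrt2+\varepsilon$ |
| $\min\{x^2,T^2\}$ | convex | $O(T)$ | $(2+\sqrt2+\varepsilon)T$ |

The second row uses $\rho(x^q)\le2^{1/(1-q)}$ and $\rho(\log(1+x))\le8$. Such priors are made integral by scaling and rounding their increments.

The last row follows from a general observation. If $g\le\hat g\le\kappa g$, then running an algorithm on $\hat g$ loses a further factor of at most $\kappa$. For the truncated quadratic, take $\hat g=T\min\{x,T\}$ and $\kappa=T$. For the Geman-McClure prior $x^2/(x^2+T^2)$ with integer $T\ge2$, take $\hat g=\min\{x/(2T),1\}$ and $\kappa=T$.

Our algorithms compute many small cuts, and the bounds concern their total size. Up to logarithmic factors, this size also bounds the remaining operations. A cut with $M$ arcs and integer capacities at most $C$ can be found in time $M^{1+o(1)}\log(2C)$ (van den Brand et al. 2023). Suppose that $k,U\le N^{O(1)}$ and that each cost can be evaluated in polylogarithmic time. Then every algorithm in the table runs in time $N^{1+o(1)}$.

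## 7 Conclusions and discussions

With convex data terms, every nondecreasing concave prior admits a constant-factor approximation with polylogarithmic graph cut work. Range moves thus need not offer every label to every vertex. Both algorithms rest on a telescoping bound: across scales in Lemma 2, and across disjoint label intervals in Lemma 5.

The results are asymptotic. We have run no experiments and have not optimized the constants. Data terms with several minima, such as typical stereo costs, are not covered. For unimodal data terms, we do not know whether a constant factor with polylogarithmic work is possible for every concave prior. The remaining obstacle in Theorem 2 is the linear prior.

## References

Arora S, Hazan E, Kale S (2012) The multiplicative weights update method: a meta-algorithm and applications. Theory of Computing 8

Bar-Yehuda R, Even S (1985) A local-ratio theorem for approximating the weighted vertex cover problem. Annals of Discrete Mathematics 25

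Boykov Y, Veksler O, Zabih R (2001) Fast approximate energy minimization via graph cuts. IEEE TPAMI 23(11)

van den Brand J, Chen L, Kyng R, Liu YP, Peng R, Probst Gutenberg M, Sachdeva S, Sidford A (2023) A deterministic almost-linear time algorithm for minimum-cost flow. arXiv:2309.16629

Brudnyi YA, Krugljak NY (1991) Interpolation Functors and Interpolation Spaces. North-Holland

Chekuri C, Khanna S, Naor J, Zosin L (2004) A linear programming formulation and approximation algorithms for the metric labeling problem. SIAM J Discrete Math 18(3)

Dahlhaus E, Johnson DS, Papadimitriou CH, Seymour PD, Yannakakis M (1994) The complexity of multiterminal cuts. SIAM J Comput 23(4)

Darbon J, Sigelle M (2006) Image restoration with discrete constrained total variation, part I. J Math Imaging Vis 26(3)

Gallo G, Grigoriadis MD, Tarjan RE (1989) A fast parametric maximum flow algorithm and applications. SIAM J Comput 18(1)

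Gridchyn I, Kolmogorov V (2013) Potts model, parametric maxflow and k-submodular functions. In: ICCV

Gupta A, Tardos É (2000) A constant factor approximation algorithm for a class of classification problems. In: STOC

Hochbaum DS (2001) An efficient algorithm for image segmentation, Markov random fields and related problems. J ACM 48(4)

Ishikawa H (2003) Exact optimization for Markov random fields with convex priors. IEEE TPAMI 25(10)

Kleinberg J, Tardos É (2002) Approximation algorithms for classification problems with pairwise relationships. J ACM 49(5)

Kumar MP, Koller D (2009) MAP estimation of semi-metric MRFs via hierarchical graph cuts. In: UAI

Kumar MP, Veksler O, Torr PHS (2011) Improved moves for truncated convex models. JMLR 12

Lempitsky V, Rother C, Blake A (2007) LogCut: efficient graph cut optimization for Markov random fields. In: ICCV

Lempitsky V, Blake A, Rother C (2008) Image segmentation by branch-and-mincut. In: ECCV

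Liu K, Zhang J, Yang P, Maybank S, Huang K (2017) GRMA: generalized range move algorithms for the efficient optimization of MRFs. IJCV 121

Orecchia L, Zhu ZA (2014) Flow-based algorithms for local graph clustering. In: SODA

Veksler O (2015) Efficient parallel optimization for Potts energy with hierarchical fusion. In: CVPR

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

An edge with different final labels is separated in exactly one move, say on level $i$. If the level is flat, its final label difference is below $L_i$. If the level is linear and $|c_p-c_q|=t\ge1$, the difference is below $2tL_{i-1}$, and $g(2tL_{i-1})\le2t\,g(L_{i-1})$. In both cases $Q_W$ pays for the edge. This proves the first claim.

Suppose that $b_{j+1}$ is defined. Maximality gives $s(2b_j)<s(a_j)/2$ and $g(2a_{j+1})>2g(b_j)$. Since $a_{j+1}\ge2b_j$ and $b_{j+1}\ge2a_{j+1}$,

$$s(a_{j+1})<s(a_j)/2,\qquad g(b_{j+1})>2g(b_j).\tag{5}$$

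Fix an edge with $x=|f_p^*-f_q^*|$. If $x=0$ it contributes nothing, so let $x\ge1$. The edge occurs in at most one move per level. Let $Z_i$ count the boundaries of windows of length $L_{i-1}$ between $f_p^*$ and $f_q^*$. Then $\mathbb EZ_i=x/L_{i-1}$. Whichever window the endpoints hold,

$$|c_p^*-c_q^*|\le\min\{Z_i,\ L_i/L_{i-1}\}.$$

Per unit weight, the linear level $(a_j,b_j)$ thus contributes at most $2s(a_j)\min\{x,b_j\}$ in expectation. The flat level $(b_j,a_{j+1})$, if it exists, contributes at most

$$2g(a_{j+1})\min\{1,x/b_j\}\le4s(b_j)\min\{x,b_j\}.$$

Since $s(b_j)\le s(a_j)\le2s(b_j)$, the sum of the two is at most $8s(b_j)\min\{x,b_j\}$ and also at most $6s(a_j)x$. We split the indices into three groups and use (5).

- Those with $b_j\le x$ contribute at most $8\sum g(b_j)\le16g(x)$.
- The first with $b_j>x$ contributes at most $8s(b_j)x\le8g(x)$.
- The later ones have $a_j>x$ and contribute at most $6x\sum s(a_j)\le12g(x)$.

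The total is at most $36g(x)$. ∎

### A.2 Proof of Lemma 2

Drop the index $p$. Put

$$\psi(x)=\theta(\max\{x,\mu\})-\theta(\mu),\qquad\chi(x)=\theta(\min\{x,\mu\})-\theta(\mu).$$

Both functions are convex and nonnegative, and $\psi$ is nondecreasing. A window $W=[l,l+L)$ has

$$\theta[W]=\theta(\mu)+\psi(l)+\chi(l+L-1).$$

This is convex in $l$, so the terms $d_p$ in (2) are convex.

Write $z=f_p^*$. By symmetry assume $z\ge\mu$. Let $W_i=[r_i-L_i,r_i)$ be the window held on level $i$, and let $C_i$ be its subwindow nearest to $z$. Put $\Delta_i=\theta[C_i]-\theta[W_i]$. There are three cases.

1. $z\in W_i$. Then $\Delta_i=\psi(\min C_i)-\psi(\min W_i)$. These levels form an initial part of the run, and $C_i=W_{i-1}$ on all but the last of them. Their sum telescopes to at most $\psi(z)$.

2. $W_i$ lies to the right of $z$. Then $C_i$ is its leftmost subwindow and $\Delta_i=0$.

3. $W_i$ lies to the left of $z$, so $r_i\le z$. Then $C_i$ is its rightmost subwindow. The $\chi$ terms cancel, and convexity gives
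$$\Delta_i=\psi(r_i-L_{i-1})-\psi(r_i-L_i)\le\psi(z-L_{i-1})-\psi(z-L_i).$$
The right sides are nonnegative for all $i$, and their sum telescopes to at most $\psi(z)$.

Hence $\sum_i\Delta_i\le2\psi(z)$. ∎

### A.3 Proof of Theorem 1

For each $p$, the values $d_p(c_p)$ sum to $\theta_p(f_p)-\theta_p(\mu_p)$. With Lemma 1, this gives

$$E(f)\le\sum_p\theta_p(\mu_p)+\sum_WF_W(c).$$

By exactness on linear levels and Proposition 1 on flat levels,

$$F_W(c)\le\tfrac{10}9\Big(\sum_{p\in\mathcal P_W}d_p(c_p^*)+\omega_WQ_W(c^*)\Big).$$

Lemmas 1 and 2 now give $\mathbb E\,E(f)\le\frac{20}9E_{\rm data}(f^*)+40E_{\rm pair}(f^*)$.

The moves of level $i$ act on disjoint subgraphs and have at most $L_i/L_{i-1}$ labels. Their work is $O(\Lambda\log^2(L_i/L_{i-1}))$. Since $\sum_i\log(L_i/L_{i-1})=\log K$, the total is $O(\Lambda\log^2k)$. ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 3

Assume $V>0$. Run multiplicative weights on the vertices with $\beta=1/72$, for $3h=O(\log2N)$ rounds, where $3h\ge\beta^{-2}\ln 2N$. Let $\tau^t$ be $V$ times the distribution of round $t$.

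The terms $\min\{d_p,\tau_p^t\}$ are unimodal. Let $c^t$ be the solver's output for them, and put

$$F_t(\tau)=\sum_p\min\{d_p(c_p^t),\tau_p\}+Q(c^t).$$

Give $p$ gain 1 if $d_p(c_p^t)>\tau_p^t$, and gain 0 otherwise. The gain vector is a supergradient at $\tau^t$ of the concave nondecreasing function $F_t$. So every $\tau^*\ge0$ with $\sum_p\tau_p^*\le V$ satisfies

$$\operatorname{avg}_tF_t(\tau^t)\ge\operatorname{avg}_tF_t(\tau^*)-V/36.\tag{6}$$

We now choose $\tau^*$. Sort $c_p^1,\dots,c_p^{3h}$, and let $M_p$ be the multiset of the middle $h$ entries. Put $v_p=\max_{a\in M_p}d_p(a)$. By unimodality, either the lowest $h$ entries or the highest $h$ entries all cost at least $v_p$.

Let $\bar Q=\operatorname{avg}_tQ(c^t)$. We claim that some assignment $c$ with $c_p\in M_p$ has $Q(c)\le6\bar Q$.

- For the linear prior, choose one of the middle $h$ ranks uniformly and use it at all vertices. Sorting two sequences does not increase the sum of their absolute differences. The expected cost is therefore at most $3\bar Q$.
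- For the Potts prior, note that replacing one entry of a multiset replaces at most one entry of its middle third. The uniform distributions on $M_p$ and $M_q$ thus have $\ell_1$ distance at most $2|\{t:c_p^t\ne c_q^t\}|/h$. Correlated rounding has expected cost at most $6\bar Q$.

It follows that $V/3\le\min F\le\sum_pv_p+6\bar Q$. Let $\tau^*$ be $v$, scaled down to total $V$ if its total is larger. Then

$$\operatorname{avg}_tF_t(\tau^*)\ge\tfrac13\min\Big\{V,\sum_pv_p\Big\}+\bar Q\ge V/18.$$

By (6), the round with the largest $F_t(\tau^t)$ has $F_t(\tau^t)\ge V/36$. Return its $\tau^t$. The solver has factor 3, so the minimum of that truncated problem is at least $V/108$. ∎

The entries of each $\tau^t$ have a common denominator of $O(\log2N)$ bits. After scaling, every call therefore has integer data of $O(\Lambda)$ bits.

### B.2 Proof of Theorem 2

Both level solvers have factor at most 3. The credit update maintains $\theta_p[W]\le y_p$ for the window $W$ held by $p$. So at the end $\theta_p(f_p)\le y_p$.

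Consider a move of value $V_W$. Its total credit increase plus $Q_W(c)$ equals $2V_W$. The first claim of Lemma 1 holds for the refined levels with the same proof. Hence

$$E(f)\le\sum_p\theta_p(\mu_p)+2\sum_WV_W.$$

Write $\theta_p^*=\theta_p(f_p^*)$. The label of $W$ nearest to $f_p^*$ lies between $f_p^*$ and a minimizer of $\theta_p$ on $W$. Unimodality gives $\theta_p[c_p^*]\le\max\{\theta_p^*,y_p\}$, where $y_p$ is the credit before the move. Therefore

$$\min\{d_p(c_p^*),\tau_p\}\le\min\{\theta_p^*,y_p+\tau_p\}-\min\{\theta_p^*,y_p\}.$$

The credit grows by at least $\tau_p$, so over all levels these terms sum to at most $\theta_p^*-\theta_p(\mu_p)$. Lemma 3 applied to $c^*$ yields

$$E(f)\le216\Big(E_{\rm data}(f^*)+\sum_WQ_W(c^*)\Big).$$

Each level refining $(a_j,b_j)$ obeys the bound $2s(a_j)\min\{x,b_j\}$ of Appendix A.1. Thus

$$\mathbb E\sum_WQ_W(c^*)\le36\big\lceil\log\rho(g)/\log m\big\rceil E_{\rm pair}(f^*).$$

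Each move calls its solver $O(\Lambda)$ times. The flat levels therefore have work $O(\Lambda^2\log^2k)$. Each of the $O(\log k)$ linear levels has work $O(m\Lambda)$. ∎

## C Proofs of Lemmas 4 and 5

### C.1 Related lemmas

**Lemma 7** *Let $H$ be nonnegative and submodular on the subsets of $R$, and let $S$ maximize $\pi(S)-H(S)$. After the prizes on $S$ are set to zero, $\pi(S')\le H(S')$ for all $S'\subseteq R$.*

*Proof* Comparing $S$ with $S\cup S'$, the old prizes satisfy

$$\pi(S'\setminus S)\le H(S\cup S')-H(S)\le H(S')-H(S\cap S')\le H(S').\qquad∎$$

Prizes never increase during a cycle, so this conclusion persists.

Let $\pi^0$ be the initial prizes. For a vector $z\ge0$, define

$$\Psi(z)=\max_{S\subseteq\mathcal P}\big(\pi^0(S)-z(S)-B\delta(S)\big).$$

This function is nonincreasing, with values in $[0,E]$.

**Lemma 8** *For $0\le x\le x'$ and $z\ge0$, we have $\Psi(x+z)-\Psi(x'+z)\le\Psi(x)-\Psi(x')$.*

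*Proof* Let $A$ attain $\Psi(x+z)$ and let $A'$ attain $\Psi(x')$. Checking each vertex shows that

$$x(A\cup A')+(x'+z)(A\cap A')\le(x+z)(A)+x'(A').$$

Use $A\cup A'$ in $\Psi(x)$ and $A\cap A'$ in $\Psi(x'+z)$. Submodularity of $\delta$ gives $\Psi(x)+\Psi(x'+z)\ge\Psi(x+z)+\Psi(x')$. ∎

### C.2 Proof of Lemma 4

The empty set has value zero in every maximization. So every accepted pair satisfies $I(S,h)+T\delta(S)\le\pi(S)$ just before it is accepted.

Let $O$ be the set of vertices that are never overwritten. The final costs of these vertices, and of the edges inside $O$, total at most $u(O)$. Charge every other vertex or edge to the last accepted set that meets it. An edge inside that set is paid by $I$, and an edge leaving it is paid by $T\delta$. Each prize is collected at most once, so

$$E(f')\le u(O)+(1-\varepsilon)u(\mathcal P\setminus O)=(1-\varepsilon)E+\varepsilon u(O)\le E.\tag{7}$$

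It remains to bound $u(O)$. Let $\bar\pi$ be the final prizes, and fix a window $W$. Let $J_0,\dots,J_d=W$ be its path from the root, with sets $\mathcal P=R_0\supseteq\dots\supseteq R_d$. Unvisited nodes get the empty set. Put $S_i=S_W^*\cap R_i$ and $Z_i=S_{i-1}\setminus S_i$.

In the maximization that produced $R_i$, the set $R_i\cup S_{i-1}$ was feasible. Submodularity gives

$$\delta(R_i\cup S_{i-1})-\delta(R_i)\le\delta(S_{i-1})-\delta(S_i).$$

Also $\theta_p[J_i]\le\theta_p(f_p^*)$ on $S_W^*$, and prizes only decrease. Therefore

$$\bar\pi(Z_i)\le\sum_{p\in Z_i}\theta_p(f_p^*)+B\big(\delta(S_{i-1})-\delta(S_i)\big)+D\eta\operatorname{vol}(Z_i).\tag{8}$$

If $R_{i-1}=\emptyset$, this is trivial.

At the leaf, Lemma 7 applies to both $H^-$ and $H^+$. Use the labels $f^*$ in $C^-$ and $C^+$. On each boundary edge their two extra terms add up to $\ell w_{pq}$. By (3),

$$\bar\pi(S_d)\le\tfrac12\big(H^-(S_d)+H^+(S_d)\big)\le I(S_d,f^*)+B\delta(S_d).$$

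Adding (8) for all $i$ gives

$$\bar\pi(S_W^*)\le I(S_W^*,f^*)+B\delta(S_W^*)+D\eta\operatorname{vol}(S_W^*).$$

The sets $S_W^*$ partition $\mathcal P$. Summing over $W$ gives $(1-\varepsilon)u(O)=\bar\pi(\mathcal P)\le\Gamma(f^*)+\varepsilon E$. Substitute this into (7). ∎

### C.3 Proof of Lemma 5

Consider a call Visit$(J,R,i)$ at an inner node $J=[a,b]$ with $R\ne\emptyset$. Let $\pi^1$ be the prizes just after its probe. Define

$$z_p=\begin{cases}\pi_p^0-\pi_p^1+i\eta(1+\deg p),&p\in R,\\ E,&p\notin R.\end{cases}$$

Then $\Psi(z+\theta(a))=0$. Indeed, subsets of $R$ have value at most zero by Lemma 7, and every other set pays at least $E$.

The set $R'$ chosen for a child $J'$ has nonnegative objective value. At that time $\pi\le\pi^1$, and $\theta[J']\ge\theta[J]$. Hence, by Lemma 8,

$$\eta\operatorname{vol}(R')\le\Psi(z+\theta[J])-\Psi(z+\theta(a))\le\Psi(\theta[J])-\Psi(\theta(a)).$$

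The right side no longer depends on the history of the cycle.

Write $\theta=\theta^\uparrow+\theta^\downarrow$, where

$$\theta_p^\uparrow(x)=\theta_p(\max\{x,\mu_p\}),\qquad\theta_p^\downarrow(x)=\theta_p(\min\{x,\mu_p\})-\theta_p(\mu_p).$$

Both are nonnegative. By unimodality, the first is nondecreasing and the second is nonincreasing. Thus $\theta[J]\ge\theta^\uparrow(a)+\theta^\downarrow(b)$. Monotonicity of $\Psi$ and a second use of Lemma 8, with $z=\theta^\uparrow(a)$, give

$$\eta\operatorname{vol}(R')\le\Psi(\theta^\downarrow(b))-\Psi(\theta^\downarrow(a)).$$

The function $x\mapsto\Psi(\theta^\downarrow(x))$ is nondecreasing, with values in $[0,E]$. The intervals of one depth are disjoint, so these differences sum to at most $E$. Each node has at most two children. The volume at the next depth is therefore at most $2E/\eta=2DN/\varepsilon$. At the root it is $N$. ∎

## D Proofs of Theorem 3 and Proposition 1

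Put $G=\Gamma(f^*)/(1-2\varepsilon)$. Lemma 4 can be written as $E(f')-G\le\lambda(E-G)$, where

$$\lambda=1-\frac{\varepsilon(1-2\varepsilon)}{1-\varepsilon}\le1-\frac\varepsilon2.$$

Start from any labeling, of energy $E_0\le NU^2$, and stop early if the energy reaches zero. After $\lceil(2/\varepsilon)\ln(E_0/\varepsilon)\rceil=O(\Lambda'/\varepsilon)$ cycles,

$$E(f)\le\frac{\Gamma(f^*)}{1-2\varepsilon}+\varepsilon\qquad\text{for every }f^*.\tag{9}$$

By Lemma 5, the probes and prunings of one cycle have work $O(D^2/\varepsilon)$. The leaves lie at no more than two depths, so their total volume is $O(DN/\varepsilon)$. By Sec. 5, an expansion costs $O(L)$ per unit of volume in general, and $O(1/\varepsilon+\log k)$ for convex data terms. This gives the stated work bounds.

*Proposition 1.* Take $T=L=1$ and $\varepsilon=1/30$. Then $\Gamma(f^*)=E_{\rm data}(f^*)+2E_{\rm pair}(f^*)$ is an integer. If it is zero, (9) and integrality give $E(f)=0$. Otherwise

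$$E(f)\le\big(\tfrac{30}{28}+\tfrac1{30}\big)\Gamma(f^*)\le\tfrac{10}9\Gamma(f^*).$$

*Theorem 3.* Let $f^*$ be optimal. An edge with label difference $x$ is split by the random windows with probability $\min\{1,x/L\}$. Per unit weight, it contributes $2B$ to $\Gamma(f^*)$ if it is split and $x$ otherwise. Its expected contribution is at most $1+2\varepsilon$ times

$$x(1-x/L)_++(2T+L-1)\min\{1,x/L\}.$$

For $x\le T$, this is at most $(2+2T/L)x\le(2+\sqrt2)x$. For $x>T$, it is at most $2T+L-1\le(2+\sqrt2)T$. Therefore

$$\mathbb E\,\Gamma(f^*)\le(1+2\varepsilon)(2+\sqrt2)\,\mathrm{OPT}.$$

If $\mathrm{OPT}=0$, then $\Gamma(f^*)=0$ and $E(f)=0$. Otherwise the additive term in (9) is at most $\varepsilon\,\mathrm{OPT}$. Running the algorithm with $\varepsilon$ divided by a suitable absolute constant gives the stated factor. ∎

## E Proof of Lemma 6

Fix $S\subseteq R$. Let $\delta_S$ be the cut function of the edges that have at least one endpoint in $S$. For $Z\subseteq\bar S=\mathcal P\setminus S$, put

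$$\Phi_t(Z)=\min_{X\subseteq S}\big(\sigma_t(X)+\delta_S(X\cup Z)\big),\qquad\Delta_t(Z)=\Phi_{t+1}(Z)-\Phi_t(Z).$$

Then $\Phi_t(\emptyset)=G_t(S)$. For $Z\subseteq Z'$ we have two facts.

(a) $|\Phi_t(Z')-\Phi_t(Z)|$ is at most the weight of the edges between $S$ and $Z'\setminus Z$, since only these edges are affected.

(b) $\Delta_t(Z)\le\Delta_t(Z')$. To see this, let $X$ attain $\Phi_t(Z)$ and let $X'$ attain $\Phi_{t+1}(Z')$. Since $\sigma_t\le\sigma_{t+1}$,

$$\sigma_{t+1}(X\cap X')+\sigma_t(X\cup X')\le\sigma_t(X)+\sigma_{t+1}(X').$$

Submodularity of $\delta_S$ then gives $\Phi_{t+1}(Z)+\Phi_t(Z')\le\Phi_t(Z)+\Phi_{t+1}(Z')$.

Let $Z_t=Y_t\setminus S$. These sets decrease with $t$. Because $Y_t$ attains $G_t(R)$, the set $Y_t\cap S$ attains $\Phi_t(Z_t)$. So $\Phi_t(Z_t)=A_t(S)+n_t$, where

$$n_t=\sum_{p\in S,\,q\notin S}w_{pq}\,[v_p<t\le v_q].$$

It follows that $e_t(S)=\Phi_t(\emptyset)-\Phi_t(Z_t)+n_t$, and

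$$e_{t+1}(S)-e_t(S)=\big[\Delta_t(\emptyset)-\Delta_t(Z_t)\big]+\big[\Phi_{t+1}(Z_t)-\Phi_{t+1}(Z_{t+1})\big]+\big[n_{t+1}-n_t\big].$$

We sum the absolute value of each bracket over $t$.

- By (b), the first is at most $\Delta_t(\bar S)-\Delta_t(\emptyset)$. This telescopes, and by (a) the sum is at most $2\delta(S)$.
- By (a) and the nesting of the $Z_t$, the second sums to at most $\delta(S)$.
- Each boundary edge is counted in $n_t$ on one interval of values of $t$. So the third sums to at most $2\delta(S)$.

The total is at most $5\delta(S)$. ∎
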